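# Learning Not to Waste the Budget in Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study budgeted Multi-Armed Bandits with variable costs. Xu and Xu (JAIR, 2025) split the regret into budget misused on non-optimal arms and budget wasted at the end of the run. Like earlier authors, they concede an additive constant for the second part. We ask whether this constant can be learned away when the benchmark is the exact optimal policy. Under an aperiodicity condition it can: changing only the last pulls of an algorithm replaces the constant by $o(1)$. When all arms have the same reward-to-cost ratio, waste is the entire regret, and we determine how fast it vanishes with the budget $B$. If just one arm has a cost density, the minimax rate is $B^{-1/2}$ up to a factor of $\ln^2 B$. Without smoothness the regret still tends to zero, but arbitrarily slowly. Its logarithmic average over budgets nevertheless tends to zero uniformly over these instances.

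## 1. Introduction

Budgeted Multi-Armed Bandits (MAB) model a learner who pays for every action out of a fixed budget, as in online advertising or crowdsourcing. The literature concentrates on finding the arm with the best reward per unit of cost (Ding et al., 2013; Xia et al., 2015; Cayci et al., 2020; Xu & Xu, 2025). An optimal policy also adapts its pulls to the remaining budget, so that little is left unused. This paper is about learning that second skill.

**Budgeted MAB with Variable Costs** (BMAB-VC). There are $K$ arms and a budget $B$. Pulling arm $j$ produces a cost $C_j\in[0,1]$ with law $P_j$ and mean $c_j\ge\lambda>0$, and a reward in $[0,1]$ with mean $v_j$. All costs and rewards are independent, and their laws are unknown. The first pull whose cost exceeds the remaining budget pays nothing and ends the run. Stopping earlier never helps, so we assume that every policy continues until then.

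Let $\mathrm{OPT}(b)$ be the largest expected reward attainable from budget $b$ when the laws are known. The regret $R(\mathrm{ALG},B)$ is $\mathrm{OPT}(B)$ minus the expected reward of ALG.

**An Example.** Two arms both pay $1/2$. The first costs exactly $1/2$, and the second has a uniform cost on $[0,1]$. The first alone earns $B-(B\bmod \frac12)$, and the second alone earns $B-\frac16+o(1)$. The optimal policy earns at least $B-O(1/B)$, by Lemma 4 below. The idea is to pull the random arm until the budget is just above a multiple of $1/2$, and then switch. So a policy that always pulls one best arm can have regret bounded away from zero. The gap persists if the first reward is lowered slightly, which makes the best arm unique.

**Classes of Instances.** An arm is *best* if it maximizes $v_j/c_j$. An instance is *tied* if all arms are best, as when every action is priced in proportion to its expected return.

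An instance is *aperiodic* if every lattice $a\mathbb Z$, $a>0$, that almost surely contains the costs of all best arms also contains those of the other arms. This covers all tied instances, and all instances in which some best arm has a non-lattice cost.

An arm is *spread out* if some convolution power of its cost law has a nonzero absolutely continuous part. Having a density suffices.

Table 1: Notation.

| | |
|---|---|
| $\rho_*=\max_j v_j/c_j$ | Best reward-to-cost ratio |
| $\alpha_j=\rho_*c_j-v_j$ | Expected misuse per pull of arm $j$ |
| $j(t),\ b_t$ | Arm of pull $t$, and budget left before it |
| $N_j$ | Number of pulls of arm $j$ |
| $W(b)=\rho_*b-\mathrm{OPT}(b)$ | Deficit of the optimal policy |
| $x\lesssim y$ | $x\le Cy$, with $C$ depending only on $K$ and $\lambda$ |

## 2. Main Techniques

We begin with standard accounting.

**Lemma 1.** *Run any policy from budget $b$.*

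1. *The expected number of pulls made while the budget lies in a given interval of length $\ell$ is at most $(\ell+1)/\lambda$.*
2. *Let $\Gamma\in(0,1]$ be the amount by which the last pull overdraws the budget. The expected reward is $\rho_*b+\mathbb E[\rho_*\Gamma-v_{\mathrm{last}}]-\mathbb E\sum_t\alpha_{j(t)}$.*
3. *We have $|W|\le\rho_*$. On a tied instance, every policy is within $2\rho_*$ of optimal.*

*Proof.* The pulls in (1) cost at most $\ell+1$ in total, and each has conditional mean cost at least $\lambda$. For (2), Wald's identity gives $\mathbb E\sum_tc_{j(t)}=b+\mathbb E\Gamma$, with the last pull included. By independence, the expected reward is $\mathbb E[\sum_tv_{j(t)}-v_{\mathrm{last}}]$. Now substitute $v_j=\rho_*c_j-\alpha_j$. Part (3) follows from (2), since $0\le v_j\le\rho_*$ and best arms have $\alpha_j=0$. □

Put $T_jf(b)=\mathbb E[\mathbf 1\{C_j\le b\}(v_j+f(b-C_j))]$. By dynamic programming, $\mathrm{OPT}=\max_jT_j\mathrm{OPT}$. By *the optimal policy* we mean the one that always pulls the first maximizer. For any policy started at $b$ and any Borel $f$ bounded on $[0,b]$, telescoping gives

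$$\mathbb E[\text{reward}]-f(b)=\mathbb E\sum_t(T_{j(t)}f-f)(b_t).\tag{1}$$

The Bellman equation and the monotonicity of OPT give

$$W(b)=\min_j\{\alpha_j+\mathbb EW(b-C_j)\}\ \ (b\ge1),\qquad W(b+\delta)\le W(b)+\rho_*\delta\ \ (b,\delta\ge0).\tag{2}$$

**The Budget-based Framework.** Xu and Xu (2025) bound the regret by $R^a+R^b$. The misuse term is $R^b(\mathrm{ALG},B)=\sum_j\alpha_j\mathbb E[N_j]$. The waste term $R^a\le2\rho_*$ comes from replacing $\mathrm{OPT}(B)$ by $(B+1)\rho_*$.

**An Exact Decomposition.** We keep the true optimum. Let $\tau$ be a stopping time before which every pull is made with budget at least $1$. Let $L\ge0$ be $\mathrm{OPT}(b_\tau)$ minus the conditional expected reward collected from $\tau$ on. Wald's identity gives

$$R(\mathrm{ALG},B)=\underbrace{\mathbb E\sum_{t<\tau}\alpha_{j(t)}}_{\text{misuse}}+\underbrace{\mathbb E[W(b_\tau)-W(B)]}_{\text{misalignment}}+\underbrace{\mathbb E[L]}_{\text{endgame loss}}.\tag{3}$$

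Suppose we begin the endgame at budget $H$, with $n$ samples per arm. A larger $H$ reduces the misalignment but makes the endgame harder to learn. The standard bound on the endgame loss has order $H/\sqrt n$. Our main technical result, Lemma 6, improves this on tied instances to $\sqrt{H/n}$, up to logarithms, for arbitrary cost laws. The bound is smaller still when $W$ flattens quickly.

## 3. Main Contributions

We give two procedures, PE and FE, each of which takes a bandit algorithm as input (Section 4).

### 3.1 Removing the Waste Term

Call ALG *exploring* on an instance if $\min_jN_j\to\infty$ in probability as $B\to\infty$.

**Theorem 1.** *On every aperiodic instance on which* ALG *is exploring,*
$$R(\mathrm{PE}(\mathrm{ALG}),B)\le R^b(\mathrm{ALG},B)+o(1).$$

**Comparison with the Work (Xu & Xu, 2025).** Their framework gives $R^b+2\rho_*$. Their algorithm ULV is exploring (Section 4), so Theorem 1 removes the additive term from its guarantee. The same holds for any other exploring algorithm, whatever its coefficient of $\ln B$.

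### 3.2 Regret Bounds for Tied Instances

**Theorem 2.** *Suppose* ALG *has regret $O(\ln B)$ on every instance. Then so does* FE(ALG). *On every tied instance, its regret $R(B)$ also satisfies the following.*

1. *$R(B)\to0$.*
2. *If some arm is spread out, then $R(B)=O(\ln^2B/\sqrt B)$. The constant depends only on $K$, $\lambda$ and the cost law of that one arm.*
3. *For arbitrary cost laws and all $N\ge16$,*
$$\frac1{\ln N}\int_1^NR(B)\,\frac{dB}B\lesssim\frac{\ln\ln N}{\ln N}.$$

**Comparison with the Works (Ding et al., 2013; Xia et al., 2015; Cayci et al., 2020).** These analyses replace OPT by a linear upper bound or by the best fixed arm. For instance, Proposition 1 of Cayci et al. bounds the gap between that arm and OPT by a constant, and the constant stays in their regret bounds. Our example shows that the gap is real. To our knowledge, Theorem 2 is the first bound for BMAB-VC that tends to zero.

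### 3.3 Lower Bounds

**Theorem 3.** *Fix any algorithm, and consider tied two-arm instances with $\lambda=1/2$.*

1. *For every $B\ge2$, there is such an instance, with one cost uniform on $[0,1]$, on which the regret is $\Omega(B^{-1/2})$.*
2. *For arbitrarily large $B$, there is such an instance on which the regret is at least $1/18$.*
3. *For every positive function $r(B)\to0$, there is a single such instance with $\limsup_B R(B)/r(B)=\infty$.*

Thus the exponent in Theorem 2(2) is minimax optimal. The convergence in Theorem 2(1) is not uniform and admits no rate, so the averaging in Theorem 2(3) is needed.

## 4. Main Algorithms

For cost laws $Q=(Q_1,\dots,Q_K)$ with positive means, the *fair instance* $Q$ gives each arm a reward equal to its mean cost. It is tied, with $\rho_*=1$. Write $W_Q$ for its deficit. Let $\omega_Q(h)$ be the oscillation (supremum minus infimum) of $W_Q$ on $[h,\infty)$.

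> **Algorithm 1: Plug-in Endgame, PE(ALG).**
> 1. Follow ALG while the remaining budget exceeds $1+n^{1/4}$, where $n$ is the current value of $\min_jN_j$.
> 2. Form empirical cost laws and mean rewards from the first $n$ samples of each arm. Follow the optimal policy of that instance.

> **Algorithm 2: Fair Endgame, FE(ALG).** Set $n=\lfloor B/(2K)\rfloor$, $H_1=\sqrt B$ and $H_2=B/\ln^4B$.
> 1. Pull the arms in cyclic order for $n$ cycles. After each cycle $m\le n$, test whether some pair of arms has empirical means with $|\hat v_i\hat c_j-\hat v_j\hat c_i|>4\sqrt{(\ln B)/m}$. If so, run ALG afresh for the rest of the budget.
> 2. Let $Q$ be the empirical cost laws. Set $H=H_1$ if $\omega_Q(H_1-1)\le\ln^3B/\sqrt B$, and $H=H_2$ otherwise.
> 3. Continue in cyclic order until at most $H$ remains. Then follow the optimal policy of the fair instance $Q$.

**Remarks.** (1) If an empirical mean cost is zero or undefined, the procedures finish by pulling arm 1. If $B$ is so small that $n=0$ or $4\le H_1\le H_2<B/2$ fails, FE just runs ALG. Neither procedure uses $\lambda$. Both solve a dynamic program exactly, and we make no claim about running time.

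(2) ULV pulls the arm maximizing $(\hat v_j+r_j)/\max(\hat c_j-r_j,\lambda)$, where $r_j=\sqrt{2\ln B/N_j}$. An arm with at most $k$ pulls has index at least $\sqrt{2\ln B/k}$. An arm with at least $2\ln B$ pulls has index at most $2/\lambda$. A run has at least $\lfloor B\rfloor$ pulls, so for fixed $k$ and large $B$ every arm gets more than $k$. Hence ULV is exploring.

(3) Theorem 1 needs aperiodicity. Take costs $1$ and $1/2$, rewards $1$ and $0$, and an integer $B$. Let ALG begin with $2\lfloor\ln B\rfloor+1$ pulls of the second arm and then use the first. No endgame brings its regret below $R^b+1/2$.

## 5. Regret Analysis for PE

We prove Theorem 1, starting with an identity that is used repeatedly. Let $C\in[0,1]$ have law $\mu$ and mean $c>0$. Its *equilibrium variable* $Z$ has density $\Pr[C>x]/c$ on $[0,1]$. For bounded Borel $g$, put $\bar g(u)=\mathbb Eg(u-Z)$. Then $c\,\bar g(u)=\mathbb E\int_{u-C}^ug$, so

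$$c\,(\bar g(u)-\bar g(u'))=\int_u^{u'}\big(\mathbb Eg(s-C)-g(s)\big)\,ds\qquad(1\le u\le u').\tag{4}$$

**Lemma 2.** *In an aperiodic instance, let $\mu$ be the uniform mixture of the cost laws of the best arms. If $\mu$ is carried by no lattice $a\mathbb Z$, then $W(b)$ converges as $b\to\infty$. Otherwise, let $a$ be the largest such spacing. Then $W(b)-\rho_*(b\bmod a)$ converges.*

*Proof.* By (2), $W(s)\le\mathbb EW(s-C)$ for $s\ge1$ and $C\sim\mu$. By (4), $\bar W$ decreases to a limit $w$.

Consider the non-lattice case. Fix $u\ge1$, and subtract independent $\mu$-costs from $b$ until at most $u$ is left. Along this walk, $W$ is a bounded submartingale. By the renewal theorem, the amount left converges in law to $u-Z$ as $b\to\infty$. Since $W$ has only countably many discontinuities, $\limsup_bW(b)\le\bar W(u)$. Hence $\limsup W\le w$.

For $\delta>0$, put $q=\Pr[Z\le\delta]>0$. By (2),
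$$w\le\bar W(b+\delta)\le q\,(W(b)+\rho_*\delta)+(1-q)(w+o(1)).$$
So $\liminf W\ge w-\rho_*\delta$ for every $\delta>0$.

In the lattice case all costs lie in $a\mathbb Z$, so $W(b)-\rho_*(b\bmod a)=W(a\lfloor b/a\rfloor)$. Put $Z'=a\lfloor Z/a\rfloor$. Then $\mathbb EW(ka-Z')=\bar W(ka+a)-\rho_*a/2$, which decreases to a limit. Repeat the argument with $b,u\in a\mathbb Z$. The lattice renewal theorem gives $Z'$ in place of $Z$, and we may take $\delta=0$ because $\Pr[Z'=0]>0$. □

Next consider two instances $I,I'$ with all mean costs at least $\lambda/2$. Let $\pi'$ be the optimal policy of $I'$, and define
$$e_j(b)=(T_j-T_j')\,\mathrm{OPT}'(b).$$
Let $D_1(H)$ be the supremum, over starting budgets $b\le H$, of $\mathbb E\sum_t|e_{j(t)}(b_t)|$ when $\pi'$ is run in $I$. Define $D_2(H)$ by exchanging $I$ and $I'$, and put $D(H)=\max(D_1(H),D_2(H))$.

**Lemma 3.** *For $b\le H$, we have $|\mathrm{OPT}(b)-\mathrm{OPT}'(b)|\le D(H)$, and $\pi'$ is within $2D(H)$ of optimal in $I$. If the mean rewards and the cost distribution functions of $I$ and $I'$ differ by at most $\kappa$, then $|e_j|\le8\kappa/\lambda$, and so $D(H)\lesssim\kappa(H+1)$.*

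*Proof.* By (1) with $f=\mathrm{OPT}'$, the policy $\pi'$ earns at least $\mathrm{OPT}'(b)-D(H)$ in $I$. Together with the symmetric statement, this proves the first sentence.

On $[0,1]$, the function $x\mapsto\mathbf 1\{x\le b\}(v_j'+\mathrm{OPT}'(b-x))$ is nonincreasing. By Lemma 1(3), its oscillation is at most $1+3\rho_*'\le7/\lambda$. Its means under the two cost laws therefore differ by at most $7\kappa/\lambda$. The change in $v_j$ adds at most $\kappa$. Lemma 1(1) bounds the number of pulls. □

*Proof of Theorem 1.* Let $\tau$ be the switching time and $n_\tau$ the value of $n$ then. Fix $k$. On $\{n_\tau\le k\}$, continuing ALG would take at most $(2+k^{1/4})/\lambda$ further pulls in expectation. By Markov's inequality, it would then finish with $\min_jN_j$ below a constant with conditional probability at least $1/2$. Since ALG is exploring, $\Pr[n_\tau\le k]\to0$.

The switching rule gives $b_\tau\ge(n_\tau-1)_+^{1/4}$, so $b_\tau\to\infty$ in probability. In the lattice case, $b_\tau\equiv B\pmod a$. By Lemma 2 and the boundedness of $W$, the misalignment in (3) tends to zero. The misuse in (3) is at most $R^b(\mathrm{ALG},B)$.

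Let $\kappa_n$ be the error $\kappa$ of Lemma 3 for the first $n$ samples of each arm, with $\kappa_0=1$. Put $Y_n=\kappa_n(2+n^{1/4})$. Then $L\lesssim Y_{n_\tau}$. This follows from Lemma 3 if $\kappa_{n_\tau}\le\lambda/2$, and from $L\le(b_\tau+1)/\lambda$ otherwise.

The Dvoretzky–Kiefer–Wolfowitz and Hoeffding inequalities give $\Pr[\kappa_n>x]\le4Ke^{-2nx^2}$, so $\mathbb EY_n^8\lesssim n^{-2}$. Hence
$$\mathbb EL\lesssim(2+k^{1/4})\Pr[n_\tau<k]+\Big(\sum_{n\ge k}n^{-2}\Big)^{1/8}.$$
Let $B\to\infty$ and then $k\to\infty$. □

## 6. Regret Analysis for FE

We prove Theorem 2. The first lemma controls the misalignment, and the next two control the endgame loss.

**Lemma 4.** *In a fair instance $P$, the supremum and infimum of $W_P$ on $[h,\infty)$ equal those on $[h,h+1]$, for every $h\ge0$. If arm 1 is spread out, then $\omega_P(h)=O(1/(1+h))$, with a constant depending only on $\lambda$ and $P_1$.*

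*Proof.* From $b>h+1$, follow the optimal policy until the budget is at most $h+1$. By (2), $W_P$ is a bounded martingale along the way. So $W_P(b)$ is an average of values on $[h,h+1]$, which proves the first claim.

For the second, we use Stone's decomposition (Asmussen, 2003, Theorem VII.1.1). The renewal measure of a spread-out law with mean $c$ is the sum of a finite nonnegative measure and a measure whose density tends to $1/c$. An atom at zero only rescales the renewal measure, so it is harmless.

Hence there is $s_0$ such that the partial sums of the costs of arm 1 visit any interval in $[s_0,\infty)$ of length $\delta\le1$ at least $\delta/2$ times in expectation. Given a visit, the expected number of visits is at most $2/\lambda$. So a visit has probability at least $\lambda\delta/4$.

Let $M=\sup_{[h,\infty)}W_P$, $m=\inf_{[h+1,\infty)}W_P$ and $x=M-m\le\omega_P(h)\le2$. Suppose $x>0$, and set $\delta=x/4$. Choose $u\in[h+1,h+2]$ with $W_P(u)\le m+\delta$. By (2), $W_P\le M-x/2$ on $[u,u+\delta]$.

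From any $b\ge h+s_0+3$, pull arm 1 until at most $u+\delta$ remains. The amount left is at least $h$, and it lies in $[u,u+\delta]$ with probability at least $\lambda\delta/4$. The submartingale property gives $W_P(b)\le M-\lambda x^2/32$. Therefore
$$\omega_P(h+s_0+3)\le x-\lambda x^2/32\le\omega_P(h)-\lambda\,\omega_P(h)^2/32,$$
which also holds if $x=0$. Until $\omega_P$ vanishes, $1/\omega_P$ thus grows by at least $\lambda/32$ whenever $h$ grows by $s_0+3$. □

Call two laws $P,Q$ *$\eta$-close* if $|\sqrt{P(I)}-\sqrt{Q(I)}|\le\eta$ for every interval $I$. Tuples of laws are $\eta$-close if this holds arm by arm. For $0<\eta\le1$, put
$$\xi=\eta\sqrt{\ln(1+5/\eta^2)}\ \ge\eta.$$
We write $Pf$ for $\int f\,dP$.

The deficit can be a sawtooth with very many teeth, so its variance does not control the estimation error. The next lemma replaces the variance by a Jensen gap that accounts for the teeth.

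**Lemma 5.** *Let $P,Q$ be $\eta$-close laws on an interval $I$ of length $1$. Let $f:I\to[-1,1]$ be such that $u-f(u)$ is nondecreasing. Define*
$$\psi(y)=\frac{y^2}2+\int_I(f(u)-y)_+\,du,\qquad J=P[\psi\circ f]-\psi(Pf).$$
*Then $|Pf-Qf|\le3\xi\sqrt J+11\xi^2$.*

*Proof.* The functions $u-\delta\lfloor(u-f(u))/\delta\rfloor$ converge uniformly to $f$ as $\delta\to0$, and both sides of the claim are continuous under uniform convergence. So we may assume that $|f|\le2$ and that $f$ consists of finitely many pieces of slope $1$, separated by downward jumps.

For almost every $y$, we have $\psi''(y)=1+k(y)$, where $k(y)$ is the number of pieces crossing level $y$. In particular, $\int_{-2}^2\psi''=5$. Upward crossings occur only inside pieces. So for almost every $y$, each of $\{f>y\}$ and $\{f<y\}$ is a disjoint union of at most $\psi''(y)$ intervals.

Let $z=Pf$. Put $E_y=\{f>y\}$ for $y>z$, and $E_y=\{f<y\}$ for $y<z$. A single interval $I'$ satisfies $|P(I')-Q(I')|\le2\eta\sqrt{P(I')}+\eta^2$. Summing over the components of $E_y$ by Cauchy–Schwarz, and then integrating over levels, gives
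$$|Pf-Qf|\le\int_{-2}^2|P(E_y)-Q(E_y)|\,dy\le2\eta\int_{-2}^2\sqrt{\psi''(y)P(E_y)}\,dy+5\eta^2.$$

Put $G(y)=|\psi'(y)-\psi'(z)|\le5$. Since $\psi(f)-\psi(z)-\psi'(z)(f-z)=\int G(y)\mathbf 1_{E_y}\,dy$, we have $J=\int G(y)P(E_y)\,dy$. By Cauchy–Schwarz,
$$\Big(\int_{-2}^2\sqrt{\psi''P(E_y)}\Big)^2\le\int_{-2}^2\frac{\psi''}{G+\eta^2}\cdot\int_{-2}^2(G+\eta^2)P(E_y)\le2\ln\Big(1+\frac5{\eta^2}\Big)(J+4\eta^2).$$
The last step uses $|G'|=\psi''$ on each side of $z$. Thus $|Pf-Qf|\le2\sqrt2\,\xi(\sqrt J+2\eta)+5\eta^2$, which proves the claim. □

The function $\psi$ changes with the remaining budget, so these Jensen gaps do not telescope. We dominate them by the gaps of a potential that is monotone in the budget.

**Lemma 6.** *Let $P,Q$ be $\eta$-close fair instances, where $P$ has mean costs at least $\lambda$ and $\eta\le\lambda/4$. For $H\ge4$,*
$$D(H)\lesssim\xi\Big(1+\sum_h\sqrt{h\,\omega_P(h-3)}\Big)+\xi^2H,$$
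*where $h$ ranges over the powers of two with $4\le h<H$. In particular, $D(H)\lesssim\xi\sqrt H+\xi^2H$.*

*Proof.* The distribution functions, and hence the means, differ by at most $2\eta\le\lambda/2$. So Lemma 3 applies, and $D(H)$ is finite.

Run the optimal policy of $Q$ in $P$. Write $f=W_Q$ and $e_t=e_{j(t)}(b_t)$. By Lemmas 1 and 3, pulls with $b_t\le4$ contribute $\lesssim\eta$ to $\mathbb E\sum_t|e_t|$.

For $b\ge1$, the mean reward cancels the mean cost in each fair instance, so $e_j(b)=(Q_j-P_j)f(b-\cdot)$. Let $z_t$ be the conditional mean of $f(b_{t+1})$ given the past. For $b_t>4$, optimality in $Q$ and Lemma 5 give
$$|f(b_t)-z_t|=|e_t|\le3\xi\sqrt{J_t}+11\xi^2.\tag{5}$$
Here $J_t$ is the gap of Lemma 5 on $[b_t-1,b_t]$, under the conditional law of $b_{t+1}$.

*The potential.* Let $Z$ be the equilibrium variable of $Q_1$. For $b\ge2$, define
$$\Psi_b(y)=\frac{y^2}2+\int_{b-1}^{b+1}\mathbb E\,(f(u-Z)-y)_+\,du,\qquad\Phi(b)=\Psi_b(f(b)).$$
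It has three properties.

- *$\Psi_b(y)$ is nonincreasing in $b$.* Indeed, by (2) and Jensen's inequality, $g=(f-y)_+$ satisfies $g(s)\le\mathbb Eg(s-C)$ for $s\ge1$ and $C\sim Q_1$. So $\bar g$ is nonincreasing by (4).
- *$\Psi_b-\psi$ is convex*, where $\psi$ is the function of Lemma 5 for $[b-1,b]$. This holds because $[b-1-Z,\,b+1-Z]$ contains $[b-1,b]$.
- *$\Psi_b$ is $3$-Lipschitz on $[-1,1]$.*

Using these in order, we get for $b_t>4$
$$\mathbb E[\Phi(b_{t+1})\mid\text{past}]\ge\mathbb E[\Psi_{b_t}(f(b_{t+1}))\mid\text{past}]\ge\Psi_{b_t}(z_t)+J_t\ge\Phi(b_t)+J_t-3|e_t|.\tag{6}$$

*One dyadic range.* Let $\sum'$ run over the pulls with $b_t\in(h,2h]$, which are consecutive. Put $S=\mathbb E\sum'|e_t|$ and $a=\omega_Q(h-3)$.

For $b\ge h-1$, the value $\Phi(b)$ involves $f$ only on $[h-3,\infty)$. Its integral term lies in $[0,2a]$, and $f(b)^2/2$ has oscillation at most $a$. So $\Phi$ has oscillation at most $3a$ on $[h-1,\infty)$. Summing (6) gives
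$$\mathbb E\sum\nolimits'J_t\le3a+3S.$$
The expected number of these pulls is $\lesssim h$. By (5) and Cauchy–Schwarz, $S\lesssim\xi\sqrt{h(a+S)}+\xi^2h$. Solving for $S$ gives
$$S\lesssim\xi\sqrt{h\,\omega_Q(h-3)}+\xi^2h.$$

*Summation.* The argument also applies with $P$ and $Q$ exchanged. Lemmas 3 and 4 give $\omega_Q(h-3)\le\omega_P(h-3)+2D(H)$. Summing over $h$ therefore yields
$$D(H)\lesssim\xi+\xi\sum_h\sqrt{h\,\omega_P(h-3)}+\xi\sqrt{H\,D(H)}+\xi^2H.$$
The third term is absorbed by the AM–GM inequality. The last claim follows from $\omega_P\le2$. □

*Proof of Theorem 2.* We may assume $B$ is large. On tied instances, Lemma 1(3) covers smaller budgets.

For each $m$, Hoeffding's inequality puts all $2K$ empirical means within $r_m=\sqrt{(\ln B)/m}$ of their true values, except with probability $4K/B^2$. On that event, each test statistic is within $4r_m$ of its true value.

*Instances that are not tied.* Let $\Delta=\max_{i,j}|v_ic_j-v_jc_i|>0$. Except with probability $4K/B^2$, the test hands over to ALG by cycle $\lceil65\ln B/\Delta^2\rceil$. Apply (3) at the earlier of that cycle and the handover. The misuse is $O(\ln B)$, the misalignment is at most $2\rho_*$, and the endgame loss is $O(\ln B)+O(1/B)$.

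*Tied instances.* Let $P$ be the true cost laws, so that $W=\rho_*W_P$. Assume $\rho_*>0$, since otherwise the regret is zero. The test fires with probability at most $2/B$.

We use the relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1). For each arm, each of the bounds
$$P_j(I)-Q_j(I)\le\eta\sqrt{P_j(I)},\qquad Q_j(I)-P_j(I)\le\eta\sqrt{Q_j(I)}$$
holds for all intervals $I$ with probability at least $1-1/B$, where $\eta=2\sqrt{\ln(4B(2n+1)^2)/n}$. Together they imply $\eta$-closeness.

Let the clean event $\mathsf{CE}$ be that the test never fires and $P,Q$ are $\eta$-close. Then $\Pr[\neg\mathsf{CE}]\lesssim1/B$ and $\xi\lesssim\ln B/\sqrt B$. Let $\tau$ be the time at which cyclic pulling ends. By (3) and Lemmas 1(3) and 3,
$$\frac{R(B)}{\rho_*}\le\mathbb E\big[\mathbf 1_{\mathsf{CE}}\big(W_P(b_\tau)-W_P(B)+2D(H)\big)\big]+4\Pr[\neg\mathsf{CE}].\tag{7}$$
On $\mathsf{CE}$, Lemmas 3, 4 and 6 give
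$$D(H)\le D(H_2)\lesssim\frac1{\ln B},\qquad|\omega_P(H_1-1)-\omega_Q(H_1-1)|\le2D(H_1).\tag{8}$$

*Part (1).* On $\mathsf{CE}$ we have $b_\tau\ge H_1-1$, and in the lattice case $b_\tau\equiv B\pmod a$. Lemma 2 and (8) show that (7) tends to zero.

*Part (2).* By Lemma 4, $h\,\omega_P(h-3)$ is bounded. Lemma 6 then gives
$$D(H_1)=O(\xi\ln B+\xi^2\sqrt B)=O(\ln^2B/\sqrt B).$$
Also $\omega_P(H_1-1)=O(1/\sqrt B)$. By (8), FE chooses $H=H_1$ on $\mathsf{CE}$ once $B$ is large. Now (7) gives the claim.

*Part (3).* Let $\sigma$ be the first time that uninterrupted cyclic pulling leaves at most $H_2$. If FE chooses $H_2$, then $\tau=\sigma$. If it chooses $H_1$ on $\mathsf{CE}$, then its rule and (8) give $|W_P(b_\tau)-W_P(b_\sigma)|\le\omega_P(H_1-1)\lesssim1/\ln B$. Hence
$$R(B)\lesssim M(B)+\frac1{\ln B},\qquad\text{where }M(B)=\mathbb EW_P(b_\sigma)-W_P(B)\ge0.$$
The term $1/\ln B$ contributes $O(\ln\ln N)$ to the integral.

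To bound $M$, put $g(u)=\sum_j\big(\mathbb EW_P(u-C_j)-W_P(u)\big)$ for $u\ge1$. Every summand is nonnegative by (2). Applying (4) to each arm gives $\int_1^\infty g\le2K$.

Let $U(A)$ be the expected number of partial sums of the cyclic cost sequence that lie in the set $A$. This measure does not depend on $B$, and $U([k,k+1])\le2/\lambda$. Telescoping gives
$$M(B)\le\int g(B-s)\,\mathbf 1\{B-s>B/\ln^4B\}\,U(ds).$$
Substitute $u=B-s$. For a large constant $B_0$,
$$\int_{B_0}^NM(B)\frac{dB}B\le\int_1^\infty g(u)\int\frac{\mathbf 1\{u+s\le u\ln^4N\}}{u+s}\,U(ds)\,du\le\frac{4K}\lambda(1+4\ln\ln N).\qquad\square$$

## 7. Lower Bounds

We prove Theorem 3. In every instance below, both arms always pay $1/2$ and have mean cost $1/2$.

*Proof of Theorem 3(1).* Let $\varphi=-1$ on $(1/4,3/4)$, and $\varphi=1$ elsewhere on $[0,1]$. In instance $I_\pm$, arm 1 has a uniform cost and arm 2 has cost density $1\pm\epsilon\varphi$, where $\epsilon=1/(32\sqrt{3(B+1)})$. For $b\in[1/8,1/4]$,
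$$T_2\mathrm{OPT}(b)-T_1\mathrm{OPT}(b)=\pm\epsilon\int_0^b\Big(\frac12+\mathrm{OPT}(b-x)\Big)dx,$$
which has absolute value at least $\epsilon/16$.

When the budget first drops to at most $9/8$, it exceeds $1/8$. If it is not yet in $[1/8,1/4]$, the next pull takes it there with probability at least $1/16$. Let $E_j$ be the event that this interval is visited and arm $j$ is pulled at the first visit. Then $\Pr_+[E_1]+\Pr_+[E_2]\ge1/16$.

Each pull contributes at most $\epsilon\ln\frac{1+\epsilon}{1-\epsilon}\le3\epsilon^2$ to the KL divergence between the two runs. There are at most $2(B+1)$ pulls in expectation. By Pinsker's inequality, the runs are within $1/32$ in total variation. Applying (1) with $f=\mathrm{OPT}$, the two regrets sum to at least
$$\frac\epsilon{16}\big(\Pr\nolimits_+[E_1]+\Pr\nolimits_-[E_2]\big)\ge\frac\epsilon{512}.\qquad\square$$

The remaining parts hide a rare cost that repairs the alignment. All costs now lie in $[1/4,3/4]$. A run from budget $b$ then has at most $4b+1$ pulls, and by Lemma 1(2) its expected reward is $b-\frac12+\mathbb E\Gamma$. Coupling gives the following fact.

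($\ast$) *Changing each cost law by at most $p$ in total variation, while keeping its mean, changes the expected reward of every policy by at most $p(4b+1)$. The same bound holds for $\mathrm{OPT}(b)$.*

**Lemma 7.** *Let $I_0$ be such an instance whose cost supports generate the group $a\mathbb Z$, where $a=2^{-k}$ and $k\ge1$. For $B\in\frac a2+a\mathbb Z$, put $p=(\ln2)/B$. Obtain $I_i$ from $I_0$ by letting arm $i$, with probability $p$, incur a rare cost $\frac12\pm\frac a2$ with a fair random sign. For all large such $B$, every algorithm has regret at least $a/9$ on $I_1$ or $I_2$.*

*Proof.* Let $W_i$ be the deficit of $I_i$, and let $\tau$ be the first time that at most $\sqrt B$ remains. By Lemma 2 for $I_0$ and by ($\ast$), there is a constant $w$ with
$$W_i(b_\tau)=w+(b_\tau\bmod a)+o(1)$$
uniformly. The residue is $a/2$ if no rare cost has occurred, and $0$ if exactly one has.

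Let $N_i$ now count the pulls of arm $i$ before $\tau$. Under $I_0$, Wald's identity gives $\mathbb E_0[N_1+N_2]\le2B$. Choose $i$ with $\mathbb E_0N_i\le B$. Under $I_i$, the probability of no rare cost before $\tau$ is
$$\mathbb E_0(1-p)^{N_i}\ge(1-p)^B\to\tfrac12,$$
by Jensen's inequality. By (3), the algorithm earns at most $B-w-a/4+o(1)$.

A policy that knows $i$ can pull arm $i$ until a rare cost occurs or $\tau$ arrives. It then pulls the other arm until $\tau$, and plays optimally afterwards. Without a rare cost, reaching $\tau$ takes $(2+o(1))B$ pulls in probability. So this policy misses the rare cost with probability $\frac14+o(1)$, and it earns $B-w-a/8-o(1)$. The regret is at least $a/8-o(1)$. □

*Proof of Theorem 3(2) and (3).* Start with both costs equal to $1/2$. Lemma 7 with $a=1/2$ gives part (2).

The hard instance produced by Lemma 7 again satisfies its hypothesis, with $a/2$ in place of $a$. So we can iterate, with $a_k=2^{-k}$ and $p_k=(\ln2)/B_k$. Choose the budgets $B_k$ to grow so fast that
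$$r(B_k)\le\frac{a_k}{10k},\qquad\sum_{l>k}p_l\le\frac{a_k}{180(4B_k+1)}.$$
The cost laws converge in total variation to those of a tied instance. By ($\ast$), the regret on that instance at budget $B_k$ is at least $a_k/9-a_k/90=a_k/10\ge k\,r(B_k)$. □

## 8. Other Related Work

With known laws, our problem is a stochastic unbounded knapsack, a relative of the renewal decision problem of Derman et al. (1978). Periodicity and turnpike theorems for such problems go back to Gilmore and Gomory (1966); see also Piunovskiy (2023). Lemma 2 is a renewal argument in that tradition. Li and Yuan (2013) give an approximation scheme that uses a slightly enlarged capacity.

Agarwal et al. (2024) and Hu and Ghuge (2026) learn stochastic knapsack policies over repeated episodes, with bounds that scale with the total available reward. Lemma 3 is a standard simulation argument that exploits monotonicity in the same spirit. On its own, it would give only about $B^{-1/4}$ in Theorem 2(2), by balancing $1/H$ against $H/\sqrt B$.

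Lemma 6 builds on the idea of summing conditional variances along a trajectory, used by Azar et al. (2013) for finite Markov decision processes. Its time-dependent convex potential was suggested by Krylov's (1980) estimates for controlled diffusions. The iteration in Theorem 3(3) follows the slow-rate constructions of Devroye (1982).

## 9. Conclusion and Future Directions

On aperiodic instances, the waste term of the budget-based framework can be learned away. On tied instances the whole regret then vanishes, at minimax rate $\tilde\Theta(B^{-1/2})$ with one spread-out arm and arbitrarily slowly in general. It remains open whether the factor $\ln^2B$ in Theorem 2(2) and the factor $\ln\ln N$ in Theorem 2(3) can be removed. It is also open whether these guarantees can be achieved in polynomial time.
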